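# Tight Iteration Bounds for APDAGD on Quadratically Regularized Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent solver for Partial Optimal Transport (POT) applies Adaptive Primal-Dual Accelerated Gradient Descent (APDAGD) to a quadratically regularized problem, and is claimed to find an ε-approximate plan in $\mathcal O(n^{2.5}/\varepsilon)$ operations. We disprove this claim and find the correct order. Let ε be small, $n\gtrsim1/\varepsilon$, the transported mass at least $2/3$, and the initial line-search estimate at most the global smoothness bound. Then the solver takes $\Theta(n^{1.5}/\varepsilon)$ iterations in the worst case, each of cost $\Theta(n^2)$. Rescaling the mass constraint by $n^{-1/2}$ lowers this to $\Theta(n/\varepsilon)$ iterations. At fixed accuracy, no step-size rule does better: on one explicit instance, every sequence of steps passing APDAGD's acceptance test needs $\Omega(n)$ iterations, for every regularization weight at most 1 and every rescaling factor in $[n^{-1/2},1]$. The claimed bound does hold if the regularizer is weighted by the marginals.**

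## I. Introduction

Partial Optimal Transport (POT) moves a prescribed amount of mass between two measures at minimum cost. Entropic regularization makes the problem easier to solve but forces the plan to be dense. Quadratic regularization allows exact zeros, and has been proposed for that reason in both balanced [5] and partial [6] transport. The paper [1] solves quadratically regularized POT (QPOT) with the APDAGD method of Dvurechensky, Gasnikov and Kroshnin [3]. Its Theorem 4.1 asserts that $\mathcal O(n^{2.5}/\varepsilon)$ operations suffice, through $\mathcal O(\sqrt n/\varepsilon)$ iterations. This would match the entropic guarantee of [2], so that sparsity would come at no extra cost.

The closest earlier results are upper bounds. Lin, Ho and Jordan [4] corrected the entropic analysis of APDAGD by showing that the dual solution can have norm of order $\sqrt n$. Pasechnyuk et al. [7] proved that $\mathcal O(n/\varepsilon)$ iterations suffice for balanced transport with a quadratic regularizer. A primal penalty method for QPOT is analyzed in [8]. None of these works bounds the iteration count of APDAGD from below.

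Two things make such a bound delicate. First, APDAGD adapts its steps to the local curvature, so a large smoothness constant does not imply a slow run. Second, the classical lower bounds for smooth optimization [9] use functions that are not transport duals, and they apply only while the number of iterations is below the dimension, here $2n+1$.

Our contributions are as follows. Below, $\gamma$ is the regularization weight and $\omega$ is a factor multiplying the mass constraint. The solver of [1] has $\omega=1$.

- We show that APDAGD with its own line search takes $\Theta(\omega n^{3/2}/\varepsilon)$ iterations in the worst case, for $\omega\in[n^{-1/2},1]$, small $\varepsilon$, $n\gtrsim1/\varepsilon$, and the parameter choices of Corollary 3.3. The bound in [1] is therefore too small by a factor of $n$. The proof controls the line search for far more iterations than the dimension.
- We show that $\Omega(n)$ iterations are needed at constant accuracy even if the accepted steps are chosen with full knowledge of the instance, for all $\gamma\le1$ and $\omega\in[n^{-1/2},1]$. This order is attained at $\omega=n^{-1/2}$. For arbitrary $\omega>0$ we obtain $\Omega(n^{2/3})$, which still exceeds $\sqrt n$.
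- We recover $\mathcal O(\sqrt n/\varepsilon)$ iterations by weighting the regularizer and the constraints by the marginals.

The lower bounds concern the cost of the rounded plan, so they hold for every stopping rule. They do not concern the combinatorial solver of [1].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $a_+=\max\{a,0\}$, applied entrywise. For a differentiable convex function $\varphi$, let
$$B(\mu,\lambda)=\varphi(\mu)-\varphi(\lambda)-\langle\nabla\varphi(\lambda),\mu-\lambda\rangle .$$
Arithmetic is exact, and numerical constants are not optimized.

### B. Partial Optimal Transport Formulation

An instance consists of $\mathbf C\in[0,1]^{n\times n}$, marginals $\mathbf r,\mathbf c\in\mathbb R^n_+$ of total mass at most 1, and a mass $0<s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$. POT minimizes $\langle\mathbf d,\mathbf x\rangle:=\langle\mathbf C,\mathbf X\rangle$ over $\mathbf x=(\mathbf X,\mathbf p,\mathbf q)\ge0$ subject to
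$$\mathbf X\mathbf 1+\mathbf p=\mathbf r,\qquad\mathbf X^\top\mathbf 1+\mathbf q=\mathbf c,\qquad\omega\,\mathbf 1^\top\mathbf X\mathbf 1=\omega s .$$
We abbreviate the constraints as $\mathbf A\mathbf x=\mathbf b$ and call the optimal value OPT. A feasible plan of cost at most $\mathrm{OPT}+\varepsilon$ is *ε-approximate*.

QPOT minimizes $f(\mathbf x)=\langle\mathbf d,\mathbf x\rangle+\gamma\|\mathbf x\|^2$ over the same set, with optimal value $f^*$. Its dual variable is $\lambda=(\mathbf y,\mathbf z,T)$, and we put $t=\omega T$. The dual problem minimizes
$$\varphi(\lambda)=\gamma\|\mathbf x(\lambda)\|^2-\langle\mathbf b,\lambda\rangle,\qquad\mathbf x(\lambda)=\frac{(\mathbf A^\top\lambda-\mathbf d)_+}{2\gamma}.$$
Explicitly,
$$X_{ij}(\lambda)=\frac{(y_i+z_j+t-C_{ij})_+}{2\gamma},\qquad p_i(\lambda)=\frac{(y_i)_+}{2\gamma},\qquad q_j(\lambda)=\frac{(z_j)_+}{2\gamma}.$$
We have $\nabla\varphi(\lambda)=\mathbf A\mathbf x(\lambda)-\mathbf b$, $\varphi(0)=0$ and $\varphi\ge-f^*$. By Cauchy–Schwarz, $\|\mathbf A\|^2\le\omega^2n^2+2n+2$, so $\nabla\varphi$ is Lipschitz with constant
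$$\Lambda=\frac{\omega^2n^2+2n+2}{2\gamma}.$$

### C. APDAGD and Rounding

APDAGD [3, Algorithm 3] starts from $\zeta_0=\eta_0=0$ and $\beta_0=0$. Given $M_k>0$, iteration $k\ge0$ finds $\alpha_{k+1}>0$ with $\beta_{k+1}:=\beta_k+\alpha_{k+1}=M_k\alpha_{k+1}^2$. It sets $\tau_k=\alpha_{k+1}/\beta_{k+1}$ and
$$\begin{aligned}\lambda_{k+1}&=\tau_k\zeta_k+(1-\tau_k)\eta_k,\\ \zeta_{k+1}&=\zeta_k-\alpha_{k+1}\nabla\varphi(\lambda_{k+1}),\\ \eta_{k+1}&=\tau_k\zeta_{k+1}+(1-\tau_k)\eta_k=\lambda_{k+1}-\nabla\varphi(\lambda_{k+1})/M_k.\end{aligned}$$
The acceptance test is
$$B(\eta_{k+1},\lambda_{k+1})\le\frac{\|\nabla\varphi(\lambda_{k+1})\|^2}{2M_k}.\tag{1}$$

*Definition 1:* A run is *admissible* if every $M_k$ satisfies (1). The *doubling search* of [3] tries $M_{k-1}/2,\ M_{k-1},\ 2M_{k-1},\dots$ and accepts the first value that satisfies (1). Here $M_{-1}=L_0$ is an input.

The primal iterate is $\hat{\mathbf x}_k=\beta_k^{-1}\sum_{i=1}^k\alpha_i\mathbf x(\lambda_i)$. The output $\bar{\mathbf X}_k$ is obtained from it by ROUND-POT [2], which acts on $(\mathbf X,\mathbf p,\mathbf q)\ge0$ in two stages.

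1. It replaces $\mathbf p$ by $\min\{\mathbf p,\mathbf r\}$ and brings the sum to $\|\mathbf r\|_1-s$. It does so either by scaling all entries down by a common factor, or by raising entries to $r_i$ in increasing order of $i$, the last one only partly. The result is $\bar{\mathbf p}$, and $\bar{\mathbf q}$ is obtained likewise.
2. It scales down rows and columns of $\mathbf X$ to get $\mathbf X'$ with $\mathbf e_1=\mathbf r-\bar{\mathbf p}-\mathbf X'\mathbf 1\ge0$ and $\mathbf e_2=\mathbf c-\bar{\mathbf q}-\mathbf X'^\top\mathbf 1\ge0$. It returns $\mathbf X'+\mathbf e_1\mathbf e_2^\top/\|\mathbf e_1\|_1$.

By [2, Theorem 6], the output is feasible, and its $\ell_1$ distance from the input is at most 23 times the $\ell_1$ violation of the unscaled ($\omega=1$) constraints.

*Remark 2.1:* The solver of [1] first mixes the marginals with the uniform distribution, following [2]. (The normalization $1/n$ present in [2] is missing in [1], which we read as a misprint.) We omit this step. The Appendix checks that including it affects neither lower bound.

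## III. APDAGD with the Doubling Search

**Theorem 3.1:** Let $0<\varepsilon\le2^{-28}$, $n\ge2^{51}/\varepsilon$, $\omega\in[n^{-1/2},1]$, $0<\gamma\le1$ and $0<L_0\le\Lambda$. There is an instance with $s=1-4\varepsilon$, whose marginals depend only on $n$ and $\varepsilon$, on which the doubling search produces no ε-approximate $\bar{\mathbf X}_k$ with
$$1\le k\le2^{-10}\,\frac{\omega n^{3/2}}{\sqrt{\gamma\varepsilon}}.$$

We outline the argument here. Complete proofs of all results are in the Appendix.

*Proof sketch:*

*Step 1:* We build a dense block of cheap entries whose capacity is slightly below $s$. The dual then has a stiff direction with curvature $L\asymp\Lambda$, and a long valley with slope of order $\varepsilon/\sqrt n$.

*Step 2:* We choose the density of the block so that one value tried by the search is $L/(1+\kappa)$ for a small $\kappa>0$. We choose its cost so that the first step lands next to the valley floor.

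*Step 3:* Every later step overshoots the floor. The stiff error alternates in sign, so momentum cannot cancel it. Each attempt to lengthen the step amplifies this error, until (1) fails. Hence $M_k\ge2^{-10}L$ throughout.

*Step 4:* While the run is in the valley, it uses no entry outside the block. Rounding then sends the missing mass along expensive entries. ■

**Theorem 3.2:** Let $\omega\in[n^{-1/2},1]$, $\gamma>0$ and $0<L_0\le\Lambda$. On every instance, the doubling search gives
$$\langle\mathbf C,\bar{\mathbf X}_k\rangle-\mathrm{OPT}\le\gamma\big(s^2+2(1-s)^2\big)+\frac{16000\,\omega^2n^3}{\gamma k^2}.$$

The two theorems together determine the complexity.

**Corollary 3.3:** Let $\varepsilon,n,\omega,L_0$ be as in Theorem 3.1. Take either $\gamma=\varepsilon/4$, or the weight $\gamma=\varepsilon/(2s^2)$ of [1] on instances with $s\ge2/3$. The worst-case number of iterations that the doubling search needs to produce an ε-approximate plan is $\Theta(\omega n^{3/2}/\varepsilon)$.

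At $\Theta(n^2)$ operations per iteration, this is $\Theta(n^{3.5}/\varepsilon)$ for $\omega=1$ and $\Theta(n^3/\varepsilon)$ for $\omega=n^{-1/2}$. On the hard instance, the matrices $\mathbf X(\lambda_k)$ with $k\ge2$ in the stated range have $\Omega(n^2)$ nonzero entries, so skipping zeros does not help.

*Remark 3.4:* The proof in [1] uses the error term $32R^2/(\gamma k^2)$, where $R$ bounds the norm of a dual solution. In [3], this term is derived for an objective that is $\gamma$-strongly convex in $\ell_1$. The quadratic regularizer has modulus of order $\gamma$ only in $\ell_2$, which brings in the factor $\|\mathbf A\|^2\asymp n^2$. Theorem 3.1 shows that the line search cannot remove this factor.

## IV. APDAGD with Arbitrary Step Sizes

The instance of Theorem 3.1 is tuned to the doubling search. The next instance defeats all step-size rules at once.

**Theorem 4.1:** There is an absolute constant $c_*>0$ such that the following holds for all sufficiently large $n$ divisible by 4. Let
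$$\mathbf r=\mathbf c=\mathbf 1/n,\qquad s=1/2,\qquad C_{ij}=i/n,$$
and let $0<\gamma\le1$. Every admissible run satisfies $\langle\mathbf C,\bar{\mathbf X}_k\rangle\ge\mathrm{OPT}+1/16$

- (a) for all $1\le k\le n^{2/3}/48$, whatever the value of $\omega>0$;
- (b) for all $1\le k\le c_*n$, if $\omega\in[n^{-1/2},1]$.

*Proof sketch:*

*Step 1:* Rows that have never carried mass share one dual value. They are therefore reached in order of cost, by a moving front. This adapts the classical device of revealing coordinates in sequence [9].

*Step 2:* Advancing the front by $D\gg1/n$ activates about $n^2D$ entries and creates a Bregman divergence of order $n^2D^3/\gamma$.

*Step 3:* The energy inequality of the method limits these divergences during extrapolation steps, and (1) limits them during gradient steps. Hölder's inequality turns these limits into a bound on $k$. ■

For fixed $\varepsilon<1/16$, part (b) is matched by Theorem 3.2 with $\omega=n^{-1/2}$ and $\gamma=\varepsilon/4$.

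*Remark 4.2:* For $s\ge1/2$ and small $\varepsilon$, the condition $\gamma\le1$ covers every weight that is chosen from $n,s,\varepsilon$ alone and always makes the QPOT optimum ε-approximate. To see this, take $\mathbf r=\mathbf c=(s/2,s/2,0,\dots,0)$, $C_{11}=C_{22}=0$ and $C_{12}=C_{21}=\min\{\gamma s/2,1\}$. The QPOT optimum has $X_{12}=X_{21}=s/4-C_{12}/(4\gamma)\ge s/8$, so its error is at least $\min\{\gamma s^2/8,\,s/4\}$.

## V. Recovering the Claimed Bound

The bound stated in [1] holds for a different quadratic regularizer. Weighting by the product of the marginals is standard in the continuous theory [10], and we use a smoothed version of it.

**Proposition 5.1:** Put $\tilde r_i=r_i+1/n$ and $\tilde c_j=c_j+1/n$, and replace $\|\mathbf x\|^2$ by
$$\sum_{i,j}\frac{X_{ij}^2}{\tilde r_i\tilde c_j}+\sum_i\frac{p_i^2}{\tilde r_i}+\sum_j\frac{q_j^2}{\tilde c_j}.$$
Divide the row and column constraints by $\sqrt{\tilde r_i}$ and $\sqrt{\tilde c_j}$, respectively. Take $\omega=1$, $\gamma=\varepsilon/(2n+4)$ and $0<L_0\le5/\gamma$. Then the doubling search yields an ε-approximate plan in $\mathcal O(\sqrt n/\varepsilon)$ iterations.

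## VI. Conclusions and Future Work

In the parameter ranges above, the sparse solver of [1] costs $\Theta(n^{3.5}/\varepsilon)$, and rescaling one constraint saves a factor of $\sqrt n$. At fixed accuracy, no choice of accepted steps saves more. Reweighting the regularizer saves a further factor of $\sqrt n$. For arbitrary admissible steps with $\gamma\asymp\varepsilon$, the dependence on $\varepsilon$ remains open, between $\Omega(n)$ and $\mathcal O(n/\varepsilon)$ iterations.

## References

[1] "Faster partial optimal transport computation with combinatorial and sparse solvers," manuscript.

[2] A. D. Nguyen, T. D. Nguyen, Q. M. Nguyen, H. H. Nguyen, L. M. Nguyen, and K.-C. Toh, "On partial optimal transport: Revising the infeasibility of Sinkhorn and efficient gradient methods," *AAAI*, 2024.

[3] P. Dvurechensky, A. Gasnikov, and A. Kroshnin, "Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm," *ICML*, 2018.

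[4] T. Lin, N. Ho, and M. I. Jordan, "On efficient optimal transport: An analysis of greedy and accelerated mirror descent algorithms," *ICML*, 2019.

[5] M. Blondel, V. Seguy, and A. Rolet, "Smooth and sparse optimal transport," *AISTATS*, 2018.

[6] K. Tran et al., "Sparse partial optimal transport via quadratic regularization," arXiv:2508.08476, 2025.

[7] D. A. Pasechnyuk, M. Persiianov, P. Dvurechensky, and A. Gasnikov, "Algorithms for Euclidean-regularised optimal transport," arXiv:2307.00321, 2023.

[8] K. Nguyen et al., "Accelerated algorithm for sparse regularized partial optimal transport," arXiv:2609.40075, 2026.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] M. Nutz, "Quadratically regularized optimal transport: Existence and multiplicity of potentials," arXiv preprint, 2024.

## VII. Appendix: Proofs of Theorems and Lemmas

### A. Energy Estimates

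Since $\alpha_{k+1}=\sqrt{\beta_{k+1}/M_k}$, we have
$$\frac1{2\sqrt{M_k}}\le\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\le\frac1{\sqrt{M_k}}.\tag{2}$$
The points $\eta_k$ and $\lambda_{k+1}$ are convex combinations of $\zeta_0,\dots,\zeta_k$. The first lemma is the standard energy inequality for accelerated methods (compare [3]), with its remainder terms kept.

**Lemma 1:** For every differentiable convex $\varphi$, every admissible run and every point $\mu$,
$$\beta_k\big(\varphi(\eta_k)-\varphi(\mu)\big)+\tfrac12\|\zeta_k-\mu\|^2+\sum_{i<k}\big[\beta_iB(\eta_i,\lambda_{i+1})+\alpha_{i+1}B(\mu,\lambda_{i+1})\big]\le\tfrac12\|\mu\|^2 .$$

*Proof:* Write $\alpha=\alpha_{i+1}$, $\lambda=\lambda_{i+1}$ and $\nabla=\nabla\varphi(\lambda)$. By (1),
$$\beta_{i+1}\varphi(\eta_{i+1})\le\beta_{i+1}\varphi(\lambda)-\tfrac12\alpha^2\|\nabla\|^2 .$$
Since $\beta_{i+1}\lambda=\alpha\zeta_i+\beta_i\eta_i$,
$$\beta_{i+1}\varphi(\lambda)=\beta_i\varphi(\eta_i)+\alpha\varphi(\mu)-\beta_iB(\eta_i,\lambda)-\alpha B(\mu,\lambda)+\alpha\langle\nabla,\zeta_i-\mu\rangle .$$
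Finally,
$$\alpha\langle\nabla,\zeta_i-\mu\rangle-\tfrac12\alpha^2\|\nabla\|^2=\tfrac12\|\zeta_i-\mu\|^2-\tfrac12\|\zeta_{i+1}-\mu\|^2 .$$
Combine the three relations and sum over $i$. ■

For the QPOT dual, the scalar inequality $(a')_+^2-a_+^2-2a_+(a'-a)\ge(a'_+-a_+)^2$ gives
$$B(\mu,\lambda)\ge\gamma\|\mathbf x(\mu)-\mathbf x(\lambda)\|^2.\tag{3}$$

**Lemma 2:** Every admissible run on the QPOT dual satisfies
$$\tfrac12\|\zeta_k\|^2+\sum_{i<k}\big[\beta_iB(\eta_i,\lambda_{i+1})+\alpha_{i+1}f(\mathbf x(\lambda_{i+1}))\big]\le\beta_kf^*,\tag{4}$$
$$f(\hat{\mathbf x}_k)+\tfrac12\beta_k\|\mathbf A\hat{\mathbf x}_k-\mathbf b\|^2\le f^*,\tag{5}$$
$$\gamma\|\mathbf x(P)\|^2\le12f^*\quad\text{for all }P\in\{\lambda_k,\eta_k:k\ge1\}.\tag{6}$$

*Proof:* A direct calculation gives $B(0,\lambda)=f(\mathbf x(\lambda))$. Lemma 1 with $\mu=0$ therefore yields $\varphi(\eta_k)\le0$, and also (4) because $\varphi\ge-f^*$. Inequality (5) follows from (4), the convexity of $f$, and the identity $\zeta_k=\beta_k(\mathbf b-\mathbf A\hat{\mathbf x}_k)$.

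For (6), the inequality $\varphi(\eta_k)\le0$ says that $\langle\mathbf b,\eta_k\rangle\ge\gamma\|\mathbf x(\eta_k)\|^2$. Since $\mathbf d\ge0$, we have $\mathbf x(\eta_k/2)\le\mathbf x(\eta_k)/2$. Hence
$$-f^*\le\varphi(\eta_k/2)\le-\tfrac14\gamma\|\mathbf x(\eta_k)\|^2,$$
so $\gamma\|\mathbf x(\eta_k)\|^2\le4f^*$.

If $\tau_k\ge1/2$, then (4) at index $k+1$ gives $\gamma\|\mathbf x(\lambda_{k+1})\|^2\le2f^*$. Otherwise it gives $B(\eta_k,\lambda_{k+1})\le2f^*$, and (3) yields $\gamma\|\mathbf x(\lambda_{k+1})\|^2\le(2+\sqrt2)^2f^*\le12f^*$. ■

### B. Proofs of Theorem 3.2 and Proposition 5.1

Every $M\ge\Lambda$ passes (1), so $M_k\le2\Lambda$. By (2),
$$\beta_k\ge\frac{k^2}{8\Lambda}\ge\frac{\gamma k^2}{20\omega^2n^2}.$$
Let $e=\|\mathbf A\hat{\mathbf x}_k-\mathbf b\|$. The unscaled $\ell_1$ violation is at most $\sqrt{2n+\omega^{-2}}\,e\le\sqrt{3n}\,e$. By (5) and the rounding guarantee,
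$$\langle\mathbf C,\bar{\mathbf X}_k\rangle\le f^*-\tfrac12\beta_ke^2+23\sqrt{3n}\,e\le f^*+\frac{800n}{\beta_k}.$$
Every feasible $\mathbf x$ has $\|\mathbf x\|^2\le s^2+2(1-s)^2$, so $f^*\le\mathrm{OPT}+\gamma(s^2+2(1-s)^2)$. This proves Theorem 3.2.

For Proposition 5.1, use the variables $X_{ij}/\sqrt{\tilde r_i\tilde c_j}$, $p_i/\sqrt{\tilde r_i}$ and $q_j/\sqrt{\tilde c_j}$. The regularizer becomes the squared Euclidean norm. Lemma 2 still applies, since it used nothing about the data beyond $\mathbf d\ge0$. We have $\|\tilde{\mathbf r}\|_1,\|\tilde{\mathbf c}\|_1\le2$, and therefore:

- The new constraint matrix has squared norm at most $3+3+4=10$, by Cauchy–Schwarz. Hence $\beta_k\ge\gamma k^2/40$.
- The unscaled $\ell_1$ violation is at most $\sqrt5\,e$, where $e$ is the norm of the new residual.
- The regularizer is at most $n+2$ on the feasible set, because $X_{ij}\le\tilde r_i$ and $\tilde c_j\ge1/n$.

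The same calculation now bounds the error by $\gamma(n+2)+\mathcal O(1/(\gamma k^2))$. This is at most $\varepsilon$ for some $k=\mathcal O(\sqrt n/\varepsilon)$. ■

### C. An Invariant for the Doubling Search

Set $\sigma=2^{-48}$. A *trial* is one tested value $M$, accepted or not, together with the points $\lambda,\zeta,\eta$ and the weight $\beta$ that it produces.

**Lemma 3:** Let $\Phi(u,\mathbf w)=\frac L2(u-u^*)^2+\psi(u,\mathbf w)$, where $u\in\mathbb R$ and $\psi$ is convex with $(2^{-32}L)$-Lipschitz gradient. Suppose that for some $g>0$, at every point,
$$|\partial_u\psi|\le\sigma g,\qquad g\le\|\nabla_{\mathbf w}\psi\|\le9g .$$
Run the doubling search on $\Phi$ from iteration 1, with
$$\zeta_1=\eta_1,\qquad u(\eta_1)=u^*+\frac gL,\qquad M_0=\frac1{\beta_1}=\frac L{1+\kappa},\qquad\kappa\in[2^{-22},2^{-21}].$$
Then every trial has $M\ge2^{-10}L$, and its points $\lambda$ and $\eta$ satisfy $|u-u^*|\le2^{20}g/L$.

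*Proof:* Put $E_k=L(u(\eta_k)-u^*)/g$ for $k\ge1$. Thus $E_1=1$. Set $E_0=0$ and $\tau_0=1$. For a trial in iteration $k$, define
$$h=\frac LM,\qquad F=\frac{L(u(\lambda)-u^*)}g,\qquad G=\frac{\partial_u\Phi(\lambda)}g=F+\pi,\qquad W=\frac{\|\nabla_{\mathbf w}\psi(\lambda)\|}g .$$
Then $|\pi|\le\sigma$ and $1\le W\le9$. Also $h=2^j(1+\kappa)$ for an integer $j$, the *exponent* of the trial. Let $j_k$ be the accepted exponent, so $j_0=0$. Iteration $k$ tries the exponents $j_{k-1}+1,j_{k-1},\dots$ in this order. A trial would produce the error
$$E^+=F-hG=-(h-1)F-h\pi=-(h-1)G-\pi.\tag{7}$$

For $0\le j\le9$, the quantity $2MB(\eta,\lambda)/g^2$ lies between $hG^2$ and $hG^2+\kappa(G^2+W^2)$. Test (1) compares it with $G^2+W^2$. Since $\kappa\le h-1$ and $\kappa\le1/2$,
$$\text{accepted}\ \Rightarrow\ (h-1)G^2\le81,\qquad\text{rejected}\ \Rightarrow\ (h-1)G^2>\tfrac14.\tag{8}$$

We prove by induction that for every $i\ge0$,
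$$0\le j_i\le8,\qquad E_iE_{i+1}\le0,\qquad\kappa/4\le|E_{i+1}|\le145,\qquad|E_{i+1}|\ge2^{j_i-1}|E_i|\ \text{ if }j_i\ge1 .$$
This holds for $i=0$. Assume it for all $i<k$.

*No cancellation.* We have $\zeta_k-\eta_k=(\tau_{k-1}^{-1}-1)(\eta_k-\eta_{k-1})$. A trial with weight $\tau$ therefore has
$$F=E_k+\theta(E_k-E_{k-1}),\qquad\theta=\tau(1-\tau_{k-1})/\tau_{k-1}.$$
From $\tau^2\le1/(M\beta_k)\le2/(M_{k-1}\beta_k)=2\tau_{k-1}^2$ we get $0\le\theta\le\sqrt2$. Since $E_kE_{k-1}\le0$, the number $F$ has the sign of $E_k$, and
$$|F|=|E_k|+\theta(|E_k|+|E_{k-1}|),\qquad|F|,|G|\le556.\tag{9}$$

*The accepted exponent is nonnegative.* At exponent 0 we have $(h-1)G^2\le2^{-21}\cdot556^2<1/4$. By (8), this trial is accepted if it is reached. So $0\le j_k\le9$.

*The accepted exponent is at most 8.* Suppose $j_k=9$. Exponents rise by at most one per iteration, so $k\ge9$ and $j_{k-i}\ge9-i$ for $1\le i\le8$. Then
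$$|E_k|\ge2^{0+1+\dots+7}\cdot\kappa/4\ge16 .$$
By (9), $|G|\ge15$, which contradicts (8). So $j_k\le8$, and (7) and (8) give $|E_{k+1}|\le9\sqrt{h-1}+\sigma\le145$.

*The case $j_k=0$.* The trial with exponent 1 was rejected. Mark its quantities with primes. By (8), $|F'|>0.48$. The identity $\tau^2/(1-\tau)=1/(M\beta_k)$ gives $\tau\le\tau'\le\sqrt2\,\tau$, so (9) yields $|F|\ge|F'|/\sqrt2>1/3$. By (7), $E_{k+1}$ has the sign opposite to $E_k$, and $|E_{k+1}|\ge\kappa/3-2\sigma\ge\kappa/4$.

*The case $j_k\ge1$.* Here $(\frac12-\frac1h)|E_k|\ge\kappa^2/16\ge\sigma$, so
$$(h-1)|F|-h\sigma\ge\tfrac h2|E_k|\ge2^{j_k-1}|E_k| .$$
By (7), the sign changes again, and $|E_{k+1}|\ge2^{j_k-1}|E_k|\ge\kappa/4$.

This completes the induction. Every trial has $h<2^{10}$ and $|F|\le556$, and hence $|E^+|<2^{20}$. ■

### D. Proof of Theorem 3.1

**Step 1: The instance.** Let $\delta=4\varepsilon$, $m=\lceil3n/4\rceil$, $m'=n-m$ and $s=1-\delta$. Call the indices $i\le m$ *heavy* and the others *light*. Set
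$$r_i=c_i=\begin{cases}(1-2\delta)/m&\text{if $i$ is heavy},\\2\delta/m'&\text{if $i$ is light}.\end{cases}$$
Let $\Gamma$ be a $\Delta$-regular bipartite graph between the heavy rows and the heavy columns, for example a circulant graph. Set
$$C_{ij}=\begin{cases}\xi&\text{if }(i,j)\in\Gamma,\\1/2&\text{if }i=j>m,\\1&\text{otherwise.}\end{cases}$$

To choose $\Delta$ and $\xi$, define
$$a=\sqrt{2/m},\qquad\rho=\sqrt{a^2+\omega^2},\qquad L=\frac{m\Delta\rho^2}{2\gamma},$$
$$b_u=(1-2\delta)\rho+\frac{\delta\omega^2}\rho,\qquad g=\frac{\delta\omega a}\rho,\qquad g'=\frac{4\delta}{\sqrt{2m'}} .$$
Since $\omega^2\ge1/n$, we have $\rho\le2\omega$. Together with $m\le4m'$, this gives
$$\rho/2\le b_u\le\rho,\qquad\delta a/2\le g\le\delta a,\qquad g\le\delta b_u,\qquad g'\le8g.\tag{10}$$

Let $M_*$ be the largest number of the form $2^jL_0$, with $j\ge-1$, that is at most $\Lambda/2$. Then $\Lambda/4<M_*\le\Lambda/2$. At $\Delta=m$, the value of $L$ lies in $[9\Lambda/16,\Lambda]$. Consecutive values of $\Delta$ change $L$ by at most $\Lambda/m<2^{-22}M_*$. We can therefore fix $\Delta\in[m/4,m]$ such that
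$$L=(1+\kappa)M_*,\qquad\kappa\in[2^{-22},2^{-21}].$$
In particular,
$$L\ge M_*\ge\frac{\omega^2n^2}{8\gamma},\qquad2\gamma M_*\ge\frac n4,\qquad\frac{\rho^2}L\le\frac{32}{n^2}.\tag{11}$$
Finally, put
$$u_0=\frac{\kappa b_u-g}L,\qquad u^*=u_0+\frac{b_u}L,\qquad\xi=\rho u_0 .$$
Since $\delta\le\kappa/16$, we have $0\le\xi\le32/n^2$.

**Step 2: Reduction to three coordinates.** Let $S$ be the subspace of dual points whose heavy row and column coordinates all equal one number $y$, and whose light ones all equal one number $y'$. Put $Y=\sqrt{2m}\,y$ and $Y'=\sqrt{2m'}\,y'$. Then
$$u=\frac{aY+\omega T}\rho,\qquad v=\frac{aT-\omega Y}\rho,\qquad Y'$$
are orthonormal coordinates on $S$. They satisfy
$$2y+t=\rho u,\qquad Y=\frac{au-\omega v}\rho,\qquad t=\frac{\omega^2u}\rho+\frac{gv}\delta.\tag{12}$$
The vector $\mathbf b$ lies in $S$. Its coordinates are $(b_u,g,g')$, because $\langle\mathbf b,\lambda\rangle=(1-2\delta)(2y+t)+\delta t+4\delta y'$.

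If $2\max\{y,y'\}+t\le1/2$, then $\mathbf X(\lambda)$ is constant on $\Gamma$ and zero elsewhere. At such a point, $\nabla\varphi\in S$ by the regularity of $\Gamma$, and
$$\varphi=\frac L2(u-u_0)_+^2+\frac{Y_+^2+(Y')_+^2}{4\gamma}-b_uu-gv-g'Y'.$$

Let $\psi_1$ and $\psi_2$ be the functions that vanish at 0 and have derivatives
$$\psi_1'(Y)=\min\Big\{\frac{Y_+}{2\gamma},\ \sigma g\Big\},\qquad\psi_2'(Y')=\min\Big\{\frac{Y'_+}{2\gamma},\ 2g'\Big\}.$$
On all of $S$, define
$$\Phi=\frac L2(u-u_0)^2+\psi_1(Y)+\psi_2(Y')-b_uu-gv-g'Y'.$$
The functions $\Phi$ and $\varphi$ have the same values and gradients on
$$\mathcal G=\big\{u\ge u_0,\quad Y\le2\gamma\sigma g,\quad Y'\le4\gamma g',\quad2\max\{y,y'\}+t\le\tfrac12\big\}.$$

The function $\psi=\Phi-\frac L2(u-u^*)^2$ is convex, and its gradient has Lipschitz constant $1/(2\gamma)\le4L/n$. Moreover,
$$|\partial_u\psi|\le\sigma g,\qquad-2g\le\partial_v\psi\le-g,\qquad|\partial_{Y'}\psi|\le g'\le8g .$$
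The point $\mathbf b/M_*$ has $u=u^*+g/L$. So Lemma 3 applies to the run on $\Phi$ that starts from $\zeta_1=\eta_1=\mathbf b/M_*$ with $M_0=1/\beta_1=M_*$. Call it the *model run*.

**Step 3: The model run stays in $\mathcal G$.** Let $K=\lfloor2^{-10}\omega n^{3/2}/\sqrt{\gamma\varepsilon}\rfloor$. Consider either $\eta_1$, or a point $\lambda$ or $\eta$ of a trial in iterations $1,\dots,K-1$. Let $\beta$ be the corresponding weight. By Lemma 3 and (2), $\beta\le2^{10}K^2/L$.

- *The coordinate $u$.* Lemma 3 and $2^{20}g<b_u$ give $u_0<u\le3b_u/L\le3\rho/L$.
- *The coordinate $v$.* Each update raises $v(\zeta)$ by between $\alpha g$ and $2\alpha g$. Taking convex combinations, $0\le v\le2g\beta$.
- *The coordinate $Y$.* By (12), $Y\le3a/L$. By (10), (11) and the bound on $n$, we get $Y/(2\gamma)\le12a/n\le\sigma\delta a/2\le\sigma g$.
- *The coordinate $Y'$.* This coordinate follows the APDAGD recursion, started at 0, for the scalar function $\psi_2(Y')-g'Y'$. The scalar run is admissible, since every $M$ is at least $2^{-10}L\ge1/(2\gamma)$. Lemma 1 at the minimizer $2\gamma g'$ gives $|Y'(\zeta)-2\gamma g'|\le2\gamma g'$. Hence $Y'\le4\gamma g'$.

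It follows that $y=aY/2\le48/n^2$ and $y'\le8\gamma\delta/m'\le1/n$. Using (11), (12) and $g^2\le3\delta^2/n$,
$$t\le\rho u+\frac{2g^2\beta}\delta\le\frac{96}{n^2}+\frac{3\cdot2^{16}\,\gamma\varepsilon K^2}{\omega^2n^3}\le\frac{96}{n^2}+\frac3{16}.$$
So all these points lie in $\mathcal G$.

**Step 4: The true run equals the model run.** In iteration 0 we have $\lambda_1=0$. A trial $M$ gives $\zeta_1=\eta_1=\mathbf b/M$, and (1) reads
$$2M\gamma\|\mathbf x(\mathbf b/M)\|^2\le\|\mathbf b\|^2.\tag{13}$$
By (10), $b_u^2\le\|\mathbf b\|^2<2b_u^2$.

If $M\le M_*/2$, then $h=L/M\ge2+2\kappa$ and $u-u_0\ge(h-\kappa)b_u/L$. The entries in $\Gamma$ alone contribute at least $(h-\kappa)^2b_u^2/h\ge2b_u^2$ to the left side of (13). The trial is rejected.

If $M=M_*$, the point lies in $\mathcal G$ and $u-u_0=(b_u+g)/L$. The left side of (13) is at most
$$\frac{(b_u+g)^2}{1+\kappa}+\frac{\|\mathbf b\|^2}{2\gamma M_*}\le\Big(\frac{(1+\delta)^2}{1+\kappa}+\frac4n\Big)\|\mathbf b\|^2\le\|\mathbf b\|^2,$$
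since $\delta\le\kappa/16$ and $4/n\le\kappa/2$. The trial is accepted.

The true run thus reaches the initial state of the model run. By Step 3 and induction, the two runs make the same trials and decisions through iteration $K-1$. Consequently $\hat{\mathbf X}_k$ is supported on $\Gamma$ for all $k\le K$.

**Step 5: The rounded plan is inaccurate.** Spread mass $1-2\delta$ uniformly on $\Gamma$, and put $\delta/m'$ on each light diagonal entry. This plan is feasible, so
$$\mathrm{OPT}\le(1-2\delta)\xi+\delta/2.\tag{14}$$
Every feasible plan places mass at least $\delta$ in the light rows. In $\bar{\mathbf X}_k$, all of that mass comes from the term $\mathbf e_1\mathbf e_2^\top/\|\mathbf e_1\|_1$, whose total mass is $\|\mathbf e_2\|_1=\|\mathbf e_1\|_1$. Hence $\|\mathbf e_1\|_1\ge\delta$.

Since $\mathbf e_1\le\mathbf r$ and $\mathbf e_2\le\mathbf c$, the light diagonal receives mass at most $m'(2\delta/m')^2/\delta=4\delta/m'$. All other entries in the light rows cost 1, and all entries in the heavy rows cost at least $\xi$. Therefore
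$$\langle\mathbf C,\bar{\mathbf X}_k\rangle\ge(1-2\delta)\xi+\delta-\frac{2\delta}{m'}.$$
This exceeds the right side of (14) by more than $\delta/4=\varepsilon$. ■

*Mixing the marginals.* Suppose the solver first replaces each marginal $\mathbf r^\circ$ by $(1-\vartheta)\mathbf r^\circ+\vartheta\mathbf 1/n$, where $\vartheta=\varepsilon/64$. Give it the marginals $\mathbf r^\circ=\mathbf c^\circ=(\mathbf r-\vartheta\mathbf 1/n)/(1-\vartheta)$. It then performs the run above. The heavy entries of $\mathbf r^\circ$ are at least $(1-2\delta)/m$ and its light entries are at least $\delta/m'$, so (14) also holds for this input.

### E. Proof of Theorem 4.1

The marginals are uniform, so the mixing of Remark 2.1 has no effect. The uniform plan shows that $f^*\le1$.

List the points of the run in the order $\eta_0,\lambda_1,\eta_1,\lambda_2,\dots$. All columns are identical, so each point has $z_1=\dots=z_n=:z$. Define the *front* of a point to be $y_n+z+t$. Let $H_k$ be the largest front among the points up to $\eta_k$, so $H_0=0$.

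**Step 1: Rows beyond the front are indistinguishable.** We claim that if all points before $P$ have front at most $H$, then $y_i(P)=y_n(P)$ whenever $i/n\ge H$.

Argue by induction. At each earlier point, $y_i=y_n$, so rows $i$ and $n$ of $\mathbf X$ vanish. The partial derivatives in $y_i$ and $y_n$ then both equal $(y_n)_+/(2\gamma)-1/n$. The point $P$ is a linear combination of gradients at earlier points, which proves the claim.

**Step 2: The output is inaccurate while $H_k\le1/4$.** By Step 1, the entries $\hat p_i$ with $i>n/4$ are equal. After the first stage of ROUND-POT, $\bar p_i$ is nonincreasing on this range. The row sums $1/n-\bar p_i$ of $\bar{\mathbf X}_k$ are thus nondecreasing there.

By Chebyshev's sum inequality, mass in these rows costs on average at least $5/8+1/(2n)$ per unit. Each row $i\le n/4$ is cheaper, but carries mass at most $1/n$. Hence
$$\langle\mathbf C,\bar{\mathbf X}_k\rangle\ge\sum_{i\le n/4}\frac i{n^2}+\frac14\Big(\frac58+\frac1{2n}\Big)=\frac3{16}+\frac1{4n}.$$
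On the other hand, $\mathrm{OPT}=\sum_{i\le n/2}i/n^2=1/8+1/(4n)$.

**Step 3: The price of advancing the front.** Let $H\le1/2$ be the largest front before a point $P$, and let $P'$ be the predecessor of $P$. Suppose $P$ has front $H+D$ with $D>0$.

The rows with $i/n\ge H$ vanish in $\mathbf X(P')$. Their entries in $\mathbf X(P)$ equal $(H+D-i/n)_+/(2\gamma)$. If $D\le1/2$, comparison with an integral gives
$$\gamma\sum_{i/n\ge H}\sum_jX_{ij}(P)^2=\frac n{4\gamma}\sum_{i/n\ge H}\Big(H+D-\frac in\Big)_+^2\ge\frac{n^2(D-1/n)_+^3}{12\gamma}.$$
The middle expression increases with $D$, so (6) rules out $D>1/2$ for large $n$. Thus
$$D\le\frac1n+\Big(\frac{12\gamma}{n^2}\min\big\{12,\ \gamma\|\mathbf x(P)-\mathbf x(P')\|^2\big\}\Big)^{1/3}\le6n^{-2/3}.\tag{15}$$
Each iteration adds two points, so $H_k\le1/4$ for $k\le n^{2/3}/48$. With Step 2, this proves (a).

For (b), let $\omega\in[n^{-1/2},1]$. Let $K$ be the last index with $H_K\le1/4$. If there is no last such index, Step 2 finishes the proof. Let $J$ be the first index with $H_J\ge1/8$. For large $n$, (15) gives $J<K$ and
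$$H_K-H_J\ge1/10.\tag{16}$$

**Step 4: Both $\beta_J$ and $\beta_K$ are of order $n$.** Let $\mathbf e=\mathbf A\hat{\mathbf x}_K-\mathbf b$. The matrix $\hat{\mathbf X}_K$ is supported on the rows $i\le n/4$, so
$$\sum_{i\le n/4}e_i-\frac{e_{2n+1}}\omega\ge\frac14 .$$
Cauchy–Schwarz and $\omega^{-2}\le n$ give $\|\mathbf e\|^2\ge1/(20n)$. By (5), $\beta_K\le40n$.

Next, one of the points $\lambda_J,\eta_J$ has front at least $1/8$. Call it $P$. By (6), every row satisfies $y_i+z+t-i/n\le\sqrt{48/n}\le1/32$ at $P$. Hence $y_n-y_i\ge1/32$ for all $i\le n/16$.

Pair each such $i$ with a distinct $i'>n/4$. By Step 1, $y_{i'}=y_n$, so $y_i^2+y_{i'}^2\ge2^{-11}$. There are at least $n/32$ pairs, so $\|P\|^2\ge2^{-16}n$. Since $P$ is a convex combination of $\zeta_0,\dots,\zeta_J$, inequality (4) gives $\|P\|^2\le2\beta_J$. Thus $\beta_J\ge2^{-17}n$.

From (4) and (2) we conclude that
$$\sum_{k=J}^{K-1}B(\eta_k,\lambda_{k+1})\le\frac{\beta_K}{\beta_J}\le2^{23},\qquad\sum_{k<K}M_k^{-1/2}\le2\sqrt{\beta_K}\le13\sqrt n.\tag{17}$$

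**Step 5: Gradient steps that advance the front.** Let $\bar s$ be the total mass of $\mathbf X(\lambda_{k+1})$. The step from $\lambda_{k+1}$ to $\eta_{k+1}$ changes the front by
$$-\frac{\partial_{y_n}\varphi+\partial_{z_1}\varphi+\omega\,\partial_T\varphi}{M_k}\le-\frac{(\bar s-2)/n+\omega^2(\bar s-1/2)}{M_k}.$$
So the front can increase only if $\bar s<2$. In that case, (6) and $\omega,\gamma\le1$ give
$$\|\nabla\varphi(\lambda_{k+1})\|\le\sqrt3\,\bar s+\|(\mathbf p,\mathbf q)\|+\|\mathbf b\|\le2\sqrt3+\sqrt{12/\gamma}+1\le\frac8{\sqrt\gamma}.$$
Then (1) and (3) yield
$$\gamma\|\mathbf x(\eta_{k+1})-\mathbf x(\lambda_{k+1})\|^2\le\frac{32}{\gamma M_k}.\tag{18}$$

**Step 6: Summation.** Apply (15) with (3) to each extrapolation step, and with (18) to each gradient step that advances the front. By (16),
$$\frac1{10}\le\frac{2K}n+\Big(\frac{12}{n^2}\Big)^{1/3}\sum_{k=J}^{K-1}B(\eta_k,\lambda_{k+1})^{1/3}+\Big(\frac{384}{n^2}\Big)^{1/3}\sum_{k=J}^{K-1}M_k^{-1/3}.$$
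By Hölder's inequality and (17), the two sums are at most $2^{23/3}K^{2/3}$ and $(169\,nK)^{1/3}$, respectively. Therefore
$$\frac1{10}\le2\,\frac Kn+470\Big(\frac Kn\Big)^{2/3}+41\Big(\frac Kn\Big)^{1/3}.$$
This forces $K\ge c_*n$ for an absolute constant $c_*>0$. Step 2 applies to every $1\le k\le K$, which proves (b). ■
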